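\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\br}{\underline R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\re}{Re}

\title{Bounded self-correcting processes of order $2$\\
cost a matrix multiplication every $O(\log n)$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inversion-free variants of Newton's method replace each inversion by matrix
products. We ask whether another process, possibly nonstationary and with
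unlimited memory, can solve $n$ equations with order $2$ much more cheaply. We
consider arithmetic processes that keep their stored numbers bounded and are
self-correcting: they retain their order when stored numbers and function values
are perturbed by a fixed power of the current error bound. If such a process has
a fixed order $\rho>1$ on a class containing an open set of affine systems, we
prove that its mean cost per step is at least $c\,n^{\omega}/\log n$ in the worst
case, where $\omega$ is the exponent of matrix multiplication. Conversely,
multiplication in $O(n^\tau)$ operations, $\tau>2$, gives order $2$ at mean cost
$O(n^\tau/\log n)$.
\end{abstract}

\section{Introduction}

When Newton's method is applied to a large dense system $P(x)=0$, much of the
work goes into linear algebra. This is the reason for the interest in the process
\begin{equation}\label{ulm}
x_k=x_{k-1}-U_{k-1}P(x_{k-1}),\qquad
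U_k=\bigl(2I-U_{k-1}P'(x_k)\bigr)U_{k-1},
\end{equation}
which has order $2$ and inverts nothing after $U_0$ has been found.

Kogan, Sapir, Sapir, Sapir and Sapir \cite{KS} prove a convergence theorem of
Kantorovich type for \eqref{ulm}. They recommend the process as a way to save
arithmetic, and remark that for a single equation a nonstationary process has a
higher efficiency index. For $n$ equations, however, the two products in
\eqref{ulm} have the same exponent as the inversion that they replace. Can a
better process avoid this cost?

The answer does not follow from the complexity of inversion. An iterative process
never has to solve a linear system exactly. It may reuse an old inverse, or any
other stored data, and spread its updates over many steps. In fact, after one
inversion, $h$ steps of order $2$ take only $O(2^hn^2)$ operations.

We show that for bounded self-correcting processes, on any class containing an
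open set of affine systems, such devices gain at most a factor $O(\log n)$ over
the border rank of matrix multiplication. We do not assume that the process is
stationary, that it stores an approximate inverse, or that its auxiliary
variables converge. The Jacobians may all be symmetric and close to the identity.

\subsection{General Setup}\label{setup}

A \emph{process} for $n$ real equations has an unlimited memory, which initially
holds a vector $y_0$ of fixed length, for example $(x_0,U_0)$. Step
$k=1,2,\ldots$ produces an approximation $x_k$ by finitely many instructions of
the following kinds.
\begin{enumerate}
\item[(a)] Compute $u\pm v$, $uv$ or $1/u$ from stored numbers, or load a
constant from a fixed finite list.
\item[(b)] Test whether a stored number is positive.
\item[(c)] Evaluate $P$ or $P'$ at a stored point.
\item[(d)] Compute a \emph{parameter}, that is, one real number which is an
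arbitrary function of the whole memory.
\end{enumerate}
All numerical results are stored. The choice of the next instruction, the end of
a step and the location of $x_k$ may depend in any way on the instructions
executed so far and on the outcomes of the tests. An evaluation costs $n^2$, the
number of multiplications needed for a dense affine map. Any other instruction
costs $1$.

Instruction (d) is an extra allowance, whose use will be limited. It covers step
lengths and Krylov or extrapolation coefficients, even if they are quotients of
vanishing quantities.

In a \emph{run with errors} $(\delta_k)$, each number returned by an evaluation
in step $k$ may be wrong by at most $\delta_k$. In addition, after step $k$ each
stored number may be changed by at most $\delta_k$. The \emph{mean cost} of a run
is
\[
w=\liminf_{k\to\infty}\frac{\text{cost of steps }1,\ldots,k}{k}.
\]

\subsection{Structure of the Paper}

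Section \ref{prev} reviews earlier work and states the facts that we use.
Section \ref{main} contains the lower bound, an outline of its proof, and the
upper bound for nonlinear systems. Section \ref{num} gives an example with
operation counts, and Section \ref{sum} lists the conclusions and their limits.
Complete proofs are in the appendix.

\section{Previous Results}\label{prev}

\subsection{Iterative Methods and Their Efficiency}

Process \eqref{ulm} goes back to Ulm \cite{Ulm}. See also Moser \cite{Moser},
Hald \cite{Hald}, and the 1974 work of Kogan described in \cite{KS}. The gain
from reusing a Jacobian or its factorization was studied by Brent \cite{Brent},
Sherman \cite{Sherman}, and Deng and Wang \cite{DW}. Our upper bound uses their
ideas.

Known limits on efficiency are of a different nature. Kung \cite{Kung} bounds the
order of a rational iteration through its degree, which cannot give a cost
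growing like a power of $n$. Other results count evaluations \cite{Castro} or
matrix--vector products \cite{DEM}. They do not restrict the arithmetic done on a
Jacobian whose entries are known.

\subsection{Matrix Multiplication}

The \emph{border rank} $\br(m)$ is the least $R$ such that the form $\tr(XYZ)$ on
$m\times m$ matrices is a limit of sums of $R$ products $l_1(X)l_2(Y)l_3(Z)$ of
complex linear forms. One has
\[
m^\omega\le\br(m)\le m^3,
\]
and matrices can be multiplied in $O(n^\tau)$ operations for every $\tau>\omega$
\cite[Chapter 15]{BCS}. A recent preprint \cite{OAI} gives $\omega\le9/4$.

Inversion and the determinant have exponent $\omega$ \cite{Strassen,BS}, and so
does deterministic verification of a real matrix product \cite{Chen}. The closest
result to ours is due to Andrews \cite{Andrews}. He shows that every nonzero
multiple of the determinant is as hard as matrix multiplication, in the sense of
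border rank. By clearing denominators, this also applies to exact rational
formulas for $A^{-1}b$. An approximate formula yields no multiple of the
determinant, and we use a different argument.

\subsection{Integrability and Kashiwara's Theorem}

Let $f$ be a nonconstant regular function on a Zariski open subset of a complex
affine space. Its \emph{log canonical threshold} $\lct_z f$ is the supremum of
the $c$ for which $|f|^{-2c}$ is integrable near $z$. Write $W_f$ for the closure,
in the cotangent bundle, of the set of pairs $(z,\mu\,df(z))$, $\mu\in\C$.
\begin{enumerate}
\item[(F1)] The threshold takes finitely many values, and the sets
$\{z:\lct_z f\le c\}$ are Zariski closed. The function $|f|^{-2c}$ is integrable
near $z$ exactly when $c<\lct_z f$. See \cite[\S1]{DK}.
\item[(F2)] The distribution $|f|^{2\lambda}$ continues meromorphically to all
$\lambda\in\C$, with poles of bounded order \cite{Atiyah}.
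\item[(F3)] Let $r$ be a real rational vector function, regular at a real point
$z$. If $\|r\|^{-2c}$ is integrable on a complex neighborhood of $z$, then
$\|r\|^{-c}$ is integrable on a real one. Indeed, take a log resolution of the
ideal of $r$, defined over $\R$. Locally $\|r\|$ and the Jacobian become
$\prod|u_i|^{a_i}$ and $\prod|u_i|^{k_i}$, up to bounded factors. Complex
integrability gives $ca_i<k_i+1$, and this implies real integrability.
\item[(F4)] (Kashiwara \cite[\S5]{Kash}.) If $f(z)=0$ and $(z,\xi)\notin W_f$,
there is a holomorphic differential operator near $z$, independent of $\lambda$,
which annihilates $f^\lambda$ for all $\lambda$ and whose principal symbol is
nonzero at $(z,\xi)$. In other words, the characteristic variety of
$\mathcal Df^\lambda$ lies in $W_f$.
\end{enumerate}
Using non-integrability in place of high multiplicity is an idea of Bombieri
\cite{Bombieri}. Our use of limits of normal bundles was suggested by the
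description of characteristic cycles in \cite{Ginsburg,SV}.

\section{Main Results}\label{main}

\subsection{Cost of an Iterative Process}

\subsubsection{The Lower Bound}

\begin{theorem}\label{T1}
Let $\rho>1$ and $\beta\ge1$, let $\ell$ be an integer with $0\le\ell<n$, and put
\[
s=\lceil\log_\rho(2\beta n^3)\rceil,\qquad m=\lfloor(n-\ell)/3\rfloor .
\]
Suppose that a process and a class of pairs $(P,y_0)$, each with a root $x^*$,
satisfy the following conditions for some $0<q<1$ and $H>0$.
\begin{itemize}
\item[$1^\circ$] The class contains $P(x)=Ax-b$ with initial memory $y_0$ for a
nonempty open set of triples $(A,b,y_0)$.
\item[$2^\circ$] Every run with errors $\delta_k=q^{\beta\rho^k}$ satisfies
$\|x_k-x^*\|\le Hq^{\rho^k}$.
\item[$3^\circ$] In these runs there is no division by zero, and all stored
numbers have modulus at most $H$.
\item[$4^\circ$] Any $s$ consecutive steps compute at most $\ell$ parameters.
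\end{itemize}
Then there are an affine system in the class, a run with these errors, and an
index $k_0$, such that each of the successive blocks of $s$ steps after step
$k_0$ costs at least $\br(m)/24$. In particular,
\begin{equation}\label{low}
w\ \ge\ \frac{\br(m)}{24\,s}\ \ge\
\frac{m^\omega}{24\,\lceil\log_\rho(2\beta n^3)\rceil}.
\end{equation}
If $A$ in $1^\circ$ ranges over symmetric matrices only, the same holds with
$m=\lfloor(n-\ell)/5\rfloor$.
\end{theorem}

Condition $2^\circ$ is what we mean by \emph{self-correcting of order $\rho$}. It
says that it is enough to carry $\beta$ times as many digits as are currently
guaranteed. Condition $3^\circ$ is what we mean by \emph{bounded}. The constants
$q$ and $H$ may depend on $n$ in any way, and do not enter \eqref{low}.

For fixed $\rho,\beta$ and $\ell\le n/2$, the bound is $c\,n^\omega/\log n$. It
is still $n^{\omega-o(1)}$ when $\beta=\exp(n^{o(1)})$.

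\subsubsection{Sketch of the Proof}

Along one branch, a block of $s$ steps is a straight-line program. Its inputs are
$A$, $b$, some stored numbers and the parameters. By $2^\circ$, its residual is
extremely small on a set whose volume is comparatively large. Hence a negative
power of the residual is not integrable. The main work is to show that this
property is expensive.

\begin{theorem}\label{T2}
Let $\ell$ and $m$ be as in Theorem \ref{T1}, in the general or the symmetric
case. Let $x(z)$ be computed from $z=(A,b,y)$ and real constants by additions,
subtractions, and $T$ multiplications and reciprocals. Put $r(z)=Ax(z)-b$.
Call a real matrix $A_0$ \emph{flat} if, for some real point $(A_0,b,y)$ at which
the program is defined, $\|r\|^{-\ell-1/2}$ is integrable on no real neighborhood
of that point. If
\[
8(T+2n^2)<\br(m),
\]
then the flat matrices lie in an algebraic hypersurface of the space of matrices
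considered.
\end{theorem}

For example, $A_0$ is flat for $\ell=0$ if $r$ vanishes to order $2\dim z$ at a
point above $A_0$. The vector $y$ at that point may contain any information about
$A_0$, including its inverse.

The proof has three parts. First, the complex points of non-integrability form a
closed variety, on which $A$ has rank at least $n-\ell$. Second, by (F4), the
normal bundle of a component $\cZ$ lies in the limit of the normal bundles of
level sets of a cheap function. A certain cubic form on this bundle therefore has
small rank. Third, if $\cZ$ projects onto a dense set of matrices, we approach a
matrix of much lower rank by minimizing a nuclear norm over $\cZ$. In the limit,
the cubic form contains $\tr(XYZ)$.

\subsection{Nonlinear Systems of Equations}

Fix $K>1$. Consider systems with a root $x^*$ such that $\|x^*\|$, $\|P'(x^*)\|$
and $\|P'(x^*)^{-1}\|$ are less than $K$, and $P$ is $C^2$ with $\|P''\|\le K$
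on the unit ball about $x^*$. Let the initial memory $(x_0,U_0)$ lie at distance
less than $e$ from $(x^*,P'(x^*)^{-1})$.

Besides \eqref{ulm}, we use a process with blocks of $h$ steps. At step $k$ put
$J=P'(x_{k-1})$. The first step of a block begins by replacing the stored matrix
$U$ with $(UJ)^{-1}U$. The $j$-th step of the block, $1\le j\le h$, computes
\begin{equation}\label{lazy}
x_k=x_{k-1}-\sum_{0\le i<2^{j-1}}(I-UJ)^i\,UP(x_{k-1})
\end{equation}
by matrix--vector products.

\begin{theorem}\label{T3}
Suppose that matrices can be multiplied without division in $O(n^\tau)$
operations, $\tau>2$. Let $n\ge2$ and $h=\lceil(\tau-2)\log_2n\rceil$. If $e$ is
small enough, depending on $n$ and $K$, both processes satisfy
$1^\circ$--$4^\circ$ on this class with $\rho=\beta=2$ and $\ell=0$. The mean cost
is $O(n^\tau)$ for \eqref{ulm} and $O(n^\tau/\log n)$ for \eqref{lazy}.
\end{theorem}

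\section{Numerical Illustration}\label{num}

Take $y=U$ and $x=U\sum_{i<N}(I-AU)^ib$. Then $r=-(I-AU)^Nb$, which vanishes to
order $N$ on the manifold $AU=I$ of codimension $n^2$. For $N\ge2n^2$, every
nonsingular matrix is therefore flat with $\ell=0$.

The formula can be evaluated by $O(N)$ matrix--vector products or by $O(\log N)$
matrix products. Theorem \ref{T2} shows that, for such $N$, any program for it
needs at least $\br(\lfloor n/3\rfloor)/8-2n^2$ multiplications and reciprocals.

The same competition appears in \eqref{lazy}. Count only multiplications, charging
$n^3$ for a matrix product or an inversion and $n^2$ for an evaluation. A block
then costs $3n^3+(2^{h+1}+h-2)n^2$. For $n=1000$ this gives the following values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Process & \eqref{ulm} & $h=1$ & $h=4$ & $h=8$ & $h=12$\\ \hline
Millions of multiplications per step & 2003 & 3003 & 758.5 & 439.75 & 933.5\\ \hline
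\end{tabular}
\end{center}
Postponing the matrix operations helps for about $\log_2n$ steps, and then stops
helping. For comparison, Theorem \ref{T1} with $\rho=\beta=2$ has $s=32$ here.
Its constant $1/24$ is too small to be informative at this size.

\section{Summary}\label{sum}

\begin{enumerate}
\item Under $1^\circ$--$4^\circ$, with $\ell\le n/2$ and $\rho,\beta$ bounded by
a power of $n$, the worst-case arithmetic efficiency index satisfies
$\log\rho^{1/w}=O(n^{-\omega}\log n)$. Within this class, \eqref{ulm} with fast
multiplication already has the optimal exponent. Nonstationarity and memory do
not improve it.

\item A logarithmic saving is possible, as \eqref{lazy} shows. Some limit on the
parameters is necessary, since $n$ of them can supply a whole Newton correction.

\item The lower bound is relative to matrix multiplication and says nothing about
the value of $\omega$. It does not cover processes that need exact stored data.
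Nor does it cover those that store unbounded reciprocals, as Broyden's method
does in its usual form. We leave the cost of a fixed order $\rho>1$ on nonlinear
systems open in these two cases.
\end{enumerate}

\section{Appendix}

We use standard facts on semialgebraic sets: choice, $C^2$ cell decomposition,
existence of one-sided limits, and the dimension formula for fibers \cite{vdD}.
Complex spaces carry the real inner product $\ip{\nu}{u}=\re\nu^*u$, and matrices
carry $\ip GA=\re\tr(G^*A)$. For a complex variety $\cZ$, let $\cN(\cZ)$ be the
closure of the set of pairs $(p,\nu)$ with $p$ a smooth point of $\cZ$ and
$\nu\perp T_p\cZ$. We may assume throughout that $m\ge1$, so that $\ell\le n-3$.

\subsection{A Cubic Form on Normal Bundles}

Let $E$ be a Euclidean space and $O$ an open subset of a real vector space. To a
$C^2$ map $(p,\nu):O\to E\times E$ we attach, at each point of $O$, the cubic form
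\begin{equation}\label{cubic}
\Phi(u)=\ip{\nu''}{p'}-\ip{\nu'}{p''},
\end{equation}
where primes denote derivatives in the direction $u$.

We say that a semialgebraic set $\Lambda\subset E\times E$ has \emph{cubic rank at
most $R$} if, for every semialgebraic $C^2$ map into $\Lambda$ and at every point,
$\Phi$ is a limit of sums of $R$ cubes of linear forms with complex coefficients.
By continuity, it suffices to check this at a dense set of points of $O$.

\begin{lemma}\label{L1}
Let $\Lambda_t$, $0<t<t_0$, be a semialgebraic family of sets of cubic rank at
most $R$. Let $\lim\Lambda_t$ be the set of limits of sequences of points of
$\Lambda_{t_i}$ with $t_i\to0$. Then $\lim\Lambda_t$ is a closed semialgebraic set
of cubic rank at most $R$.
\end{lemma}

\begin{proof}
Only the rank needs proof. Let $\phi:O\to\lim\Lambda_t$ be semialgebraic and
$C^2$. For each $\xi\in O$, the distance from $\phi(\xi)$ to $\Lambda_t$ is
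semialgebraic in $t$ and has lower limit $0$, so it tends to $0$. Choose a
semialgebraic family of maps $\phi_t:O\to\Lambda_t$ converging pointwise to
$\phi$. By cell decomposition, every nonempty open subset of $O$ contains a ball
on which $\phi_t$ is $C^2$ for all small $t$.

Suppose that a semialgebraic family of real $C^1$ functions $g_t$ tends pointwise
to $0$ on a ball. We claim that $\partial_ig_t\to0$ on a smaller ball. The limit
exists in $[-\infty,\infty]$, and the set where it is nonzero is semialgebraic. If
that set had interior points, Baire's theorem would give a ball, a sign and an
integer $j$ with $\pm\partial_ig_t\ge1/j$ on the ball for all $t<1/j$.
Integration along a segment contradicts $g_t\to0$. So the set is nowhere dense,
which proves the claim.

Apply this to the components of $\phi_t-\phi$, and then to their first
derivatives. At a dense set of points, the cubic forms of $\phi_t$ converge to
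that of $\phi$.
\end{proof}

\begin{lemma}\label{L2}
Let a complex variety $V$ be given by equations $g_i=0$ whose differentials are
independent on $V$. Suppose that at most $T$ of the $g_i$ have the form
$l_1l_2-l_3$ with affine $l_j$, and that the others are affine. Then $\cN(V)$ has
cubic rank at most $8T$.
\end{lemma}

\begin{proof}
Along a $C^2$ map into $\cN(V)$ we have $\nu^*=\sum\mu_i\,dg_i(p)$ with $C^2$
functions $\mu_i$. Differentiating $g_i(p)=0$ gives $dg_i(p')=0$ and
$dg_i(p'')=-d^2g_i(p',p')$. Since $d^2g_i$ is constant, substitution in
\eqref{cubic} yields
\[
\Phi=3\re\sum_i\mu_i'\,d^2g_i(p',p').
\]
At most $T$ terms are nonzero, and each is a product of three linear forms in
$u$. Taking the real part doubles their number. Finally, a product of three linear
forms is a sum of four cubes.
\end{proof}

\begin{lemma}\label{L3}
Let $\cZ\subset\C^D$ be a closed irreducible variety. If a real semialgebraic
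$C^1$ function $\psi$ on $\C^D$ attains its minimum over $\cZ$ at $p$, then
$(p,\nabla\psi(p))\in\cN(\cZ)$.
\end{lemma}

\begin{proof}
Put $\psi_1(z)=\psi(z)+\|z-p\|^2$. For $v\in\C^D$, the function
$\psi_1(z)-\ip vz$ attains its minimum over $\cZ$ at a point $p_v$ with
$\|p_v-p\|\le\|v\|$. The vector $\nabla\psi_1(p_v)-v$ has nonnegative inner
product with the tangent cone at $p_v$. This is a complex cone of dimension
$\dim\cZ$ \cite[\S8]{Chirka}, so the vector is orthogonal to its complex span.

Consequently, the $v$ for which $p_v$ is singular lie in a semialgebraic set of
real dimension at most $2(\dim\cZ-1)+2(D-\dim\cZ)<2D$. Let $v\to0$ outside this
set.
\end{proof}

\subsection{Varieties That Avoid Matrices of Low Rank}

Let $\mathcal L$ be the space of all complex $n\times n$ matrices, or of the
symmetric ones, and let $m$ have the corresponding value.

\begin{lemma}\label{L4}
Let $\cZ$ be a closed irreducible variety of points
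$(A,y)\in\mathcal L\times\C^{D}$. Suppose that its projection is dense in
$\mathcal L$ and that $\rank A\ge n-\ell$ on $\cZ$. If $\cN(\cZ)$ has cubic rank
at most $R$, then $R\ge\br(m)$.
\end{lemma}

\begin{proof}
For $t>0$ put
\[
\Lambda_t=\{(A,G):\ ((A,y),(G,ty))\in\cN(\cZ)\text{ for some }y\}.
\]
A semialgebraic map into $\Lambda_t$ lifts, by a choice of $y$, to a map into
$\cN(\cZ)$ which is $C^2$ on a dense open set. The $y$ component contributes
$\ip{ty''}{y'}-\ip{ty'}{y''}=0$ to \eqref{cubic}. Thus $\Lambda_t$ has cubic rank
at most $R$. By Lemma \ref{L1}, so does $\Lambda_0=\lim\Lambda_t$.

\emph{Step 1.} Put $n'=n-\ell-m$. We show that for every $a\in\mathcal L$ of rank
$n'$ there is $G$ with
\begin{equation}\label{G}
(a,G)\in\Lambda_0,\qquad G^*a=0,\qquad aG^*=0,\qquad\rank G\ge m.
\end{equation}
Write $|A|=(A^*A)^{1/2}$, and let $a=Q_0|a|$ be the polar decomposition with
$Q_0=0$ on $\ker a$. For $\eps\ge0$ define
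\[
\psi_\eps(A)=\tr(A^*A+\eps^2I)^{1/2}-\ip{Q_0}A+\tfrac12\|A-a\|^2 .
\]
As $Q_0$ is a contraction, $\psi_\eps(A)\ge\frac12\|A-a\|^2$. Also $\psi_0(a)=0$.
For $\eps>0$ the function is smooth, with gradient
\[
A(A^*A+\eps^2I)^{-1/2}-Q_0+A-a .
\]
If $A$ and $a$ are symmetric, so is this matrix.

Fix $t>0$ and minimize $\psi_\eps(A)+\frac t2\|y\|^2$ over the closed set $\cZ$.
Minimizers exist and stay bounded as $\eps\to0$. Along a subsequence they converge
to a minimizer $(A_t,y_t)\in\cZ$ for $\eps=0$, and the first term of the gradient
converges to a contraction $Q_t$ with $A_t=Q_t|A_t|$. Since $\rank A_t\ge n-\ell$,
at least $n-\ell$ singular values of $Q_t$ equal $1$. Lemma \ref{L3} and the
closedness of $\cN(\cZ)$ give
\[
(A_t,\ Q_t-Q_0+A_t-a)\in\Lambda_t .
\]

The projection of $\cZ$ is dense, so the minimum value tends to $0$ with $t$.
Hence $A_t\to a$. Along a subsequence $Q_t$ tends to a contraction $Q$ with
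$a=Q|a|$ and $\rank Q\ge n-\ell$. Put $G=Q-Q_0$. Then $(a,G)\in\Lambda_0$ and
$\rank G\ge n-\ell-n'=m$.

On the range of $|a|$ the contraction $Q$ equals $Q_0$ and is isometric, so
$Q^*Q|a|=|a|$. Also $G=Q\Pi$, where $\Pi$ is the orthogonal projection onto
$\ker a$. Therefore $aG^*=a\Pi Q^*=0$ and $G^*a=\Pi|a|=0$. This proves \eqref{G}.

\emph{Step 2: general matrices.} Write $a=FL$, where $F$ is $n\times n'$, $L$ is
$n'\times n$, and both have full rank. Choose $G$ in \eqref{G} as a semialgebraic
function of $(F,L)$, and take a point near which it is $C^2$. With $\Gamma=G^*$ we
have $\Gamma F=0$ and $L\Gamma=0$ identically.

Along a line with direction $(F',L')$ it follows that $\ip G{a'}=0$, while
$a''=2F'L'$ and $a'''=0$. Differentiating twice gives
$\ip{G''}{a'}=-2\ip{G'}{a''}$. The cubic form of $(a,G)$ is thus
\begin{equation}\label{Phi}
\Phi=-6\re\tr(\Gamma'F'L').
\end{equation}
Take $F'=B+FM$ with $BL'=0$. Differentiating $\Gamma F=0$ gives
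$\Gamma'F=-\Gamma F'=-\Gamma B$, and so
\[
\Phi=6\re\tr(\Gamma BML').
\]
Since $\rank\Gamma\ge m$, there are matrices with $S_2\Gamma S_1=I_m$ at our
point. Since $n'\ge2m$, there are real $n'\times m$ matrices $E_1,E_2$ with
$E_i^TE_j=\delta_{ij}I_m$. For real $m\times m$ matrices $X,Y,Z$ put
\[
B=S_1XE_1^T,\qquad M=E_1YE_2^T,\qquad L'=E_2ZS_2 .
\]
Then $BL'=0$, the direction depends linearly on $(X,Y,Z)$, and $\Phi=6\tr(XYZ)$.

So $\tr(XYZ)$ is a limit of sums of $R$ cubes. The part of one cube that is
trilinear in $X,Y,Z$ is a product $l_1(X)l_2(Y)l_3(Z)$. Hence $R\ge\br(m)$.

\emph{Step 3: symmetric matrices.} Write $a=FF^T$ and choose $G$ as a function of
$F$. Now $\Gamma$ is symmetric and \eqref{Phi} holds with $L=F^T$. Take $F'=B+FM$
with $BB^T=0$. From $\Gamma'F=-\Gamma B$ and $F^T\Gamma=0$ we obtain
\[
\tr(\Gamma'F'F'^T)=2\tr(\Gamma'FMB^T)+\tr(\Gamma'FMM^TF^T)=-2\tr(\Gamma BMB^T).
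\]
Here $n'\ge4m$, so there are complex $n'\times m$ matrices with $E_i^TE_j=0$ and
$E_i^T\bar E_j=\delta_{ij}I_m$. Put
\[
B=S_1XE_1^T+S_2^TZ^TE_2^T,\qquad M=\bar E_1Y\bar E_2^T .
\]
Then $BB^T=0$ and $BMB^T=S_1XYZS_2$. Thus $\Phi=12\tr(XYZ)$, and we conclude as
before.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

The next lemma is what permits an approximate formula in place of an exact one.

\begin{lemma}\label{L5}
Let $\cX\subset\C^D$ be a closed variety isomorphic to a Zariski open subset of an
affine space, and let $f$ be a nonconstant regular function on $\cX$. Let
$\sigma>0$, and let $\cZ$ be an irreducible component of
$\Sigma=\{z:\lct_z f\le\sigma\}$. Put $\cX_t=\{z\in\cX:f(z)=t\}$. Then
\[
\cN(\cZ)\subset\lim_{t\downarrow0}\cN(\cX_t).
\]
\end{lemma}

\begin{proof}
By (F1), there is a nonempty Zariski open set $\cZ^\circ\subset\cZ$ of smooth
points, lying on no other component of $\Sigma$, on which the threshold is a
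constant $c\le\sigma$. Consider coordinate balls $\Omega\subset\cX$ that meet
$\cZ$ and satisfy $\Omega\cap\Sigma\subset\cZ^\circ$.

On each such ball, $|f|^{2\lambda}$ is locally integrable for $\lambda>-c$. By
(F1), (F2) and monotone convergence, it has a pole at $\lambda=-c$. Choose
$\Omega$ for which the order $\kappa\ge1$ of this pole is least, and put
\[
\mu=\lim_{\lambda\downarrow-c}(\lambda+c)^\kappa|f|^{2\lambda}.
\]
This is a nonnegative distribution, hence a measure. It vanishes off $\cZ$, where
the threshold exceeds $c$. By the minimality of $\kappa$, it is nonzero on every
smaller ball that meets $\cZ$. Its support is therefore $\cZ\cap\Omega$.

Let $z\in\cZ\cap\Omega$, and let $\xi\in T_z^*\cX$ vanish on $T_z\cZ$. Choose a
holomorphic function $g$ near $z$, vanishing on $\cZ$, with $dg(z)=\xi$. Since
$\mu$ is a measure on $\cZ$, we have $g\mu=0$.

Let $\Delta$ be a holomorphic operator of order $j$ near $z$ that annihilates
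$f^\lambda$ for all $\lambda$. Then $\Delta|f|^{2\lambda}=0$ for large
$\re\lambda$, so $\Delta\mu=0$ by analytic continuation. Hence the $j$-fold
commutator of $\Delta$ with $g$ annihilates $\mu$. This commutator is
multiplication by $j!$ times the principal symbol of $\Delta$ evaluated on $dg$.
As $z$ lies in the support of $\mu$, the symbol vanishes at $(z,\xi)$.

By (F4), $(z,\xi)\in W_f$. The set $W_f$ is algebraic and the conormal bundle of
the smooth part of $\cZ$ is irreducible. So the same holds at every smooth point
of $\cZ$.

Now let $\nu\perp T_z\cZ$ at a smooth point, and let $\xi$ be the restriction of
$\nu^*$ to $T_z\cX$. The function $f$ is nonconstant on the irreducible variety
$W_f$, so it is an open map there, and $f(z)=0$. Hence there are
$(z_i,\xi_i)\in W_f$ tending to $(z,\xi)$ with $t_i=f(z_i)>0$.

Since $f$ has finitely many critical values, $\cX_{t_i}$ is smooth and $\xi_i$ is
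a multiple of $df(z_i)$ for large $i$. Extend $\xi_i$ to covectors
$\nu_i^*\to\nu^*$ on $\C^D$. Then $(z_i,\nu_i)\in\cN(\cX_{t_i})$. Taking closures
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Suppose that the flat matrices lie in no hypersurface. Run the program on complex
inputs. Introduce new variables $c_0,\ldots,c_\ell\in\C^n$, and put
\[
f=\prod_{i=0}^{\ell}c_i^Tr(z),\qquad\sigma=\frac{2\ell+1}{2\ell+2}<1 .
\]
Computing $f$ takes at most $T+n^2+(\ell+1)n+\ell\le T+2n^2$ multiplications and
reciprocals.

Let $\cX$ be the set of vectors consisting of the inputs and the results of these
operations. Each operation gives one equation $l_1l_2=l_3$ with affine $l_j$. For
a reciprocal, $l_3=1$. Thus $\cX$ is closed, and it is isomorphic to the open set
on which the program is defined. The equations have independent differentials,
since each determines one new coordinate. The function $f$ is itself a coordinate.

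Let $\Sigma\subset\cX$ be the set of points near which $|f|^{-2\sigma}$ is not
integrable. Because $\sigma<1$, the integral of $|c_i^Tr|^{-2\sigma}$ over a fixed
ball of vectors $c_i$ lies between two positive multiples of $\|r\|^{-2\sigma}$.
Hence a point belongs to $\Sigma$ exactly when $\|r\|^{-2\ell-1}$ is not
integrable on any complex neighborhood of the corresponding $z$.

This has two consequences. First, by (F3), every flat matrix occurs at a point of
$\Sigma$. By (F1), or trivially if $f\equiv0$, the set $\Sigma$ is Zariski closed.
So some irreducible component $\cZ$ projects onto a Zariski dense constructible
subset of $\mathcal L$. Such a subset is also dense in the usual topology.

Second, $\rank dr\le\ell$ on $\Sigma$. Otherwise $\ell+1$ components of $r$ could
serve as local coordinates, and $\|u\|^{-2\ell-1}$ is locally integrable on
$\C^{\ell+1}$. In particular,
\[
\rank\Bigl(A\frac{\partial x}{\partial b}-I\Bigr)\le\ell,
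\qquad\text{so}\qquad\rank A\ge n-\ell\quad\text{on }\cZ .
\]

If $f\equiv0$, then $\cZ=\cX$ and Lemma \ref{L2} applies to it directly. Otherwise
Lemma \ref{L2} applies to $\cX_t$ for all small $t>0$, and we use Lemmas \ref{L1}
and \ref{L5}. In both cases $\cN(\cZ)$ has cubic rank at most $8(T+2n^2)$. Lemma
\ref{L4} gives $8(T+2n^2)\ge\br(m)$, contrary to the hypothesis.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Put $W=\br(m)/24\le n^3/648$ and $N=2n^3$, so that $\rho^s\ge\beta N$. Constants
in this proof may depend on $n$ and on the process, but not on $k$.

\emph{Step 1: cheap programs.} Fix the outcomes of the tests in a block of $s$
steps of cost less than $W$. On affine systems the block becomes a straight-line
program. An evaluation of $P$ is replaced by $n^2$ multiplications and some
additions, an evaluation of $P'$ by a copy of $A$, and each parameter by a new
input.

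The inputs are a vector $\alpha\in\R^\ell$ of parameters, padded if necessary, and
a vector $v\in\R^d$. The latter consists of $A$, $b$, and at most $2W+n$ numbers
stored before the block. Thus
\[
2d\le2(n^2+2n+2W)<N .
\]
Up to renaming memory cells, there are finitely many such programs.

If a program contains no evaluation of $P$, then $\partial r/\partial b=-I$. It
has no flat matrix, since $\ell+\frac12<n$. Otherwise $n^2<W$ and $T<W$, so
$8(T+2n^2)<24W=\br(m)$, and Theorem \ref{T2} applies. We can therefore choose
$(A_0,b_0,y_0)$ in the open set of $1^\circ$ so that $A_0$ is flat for none of
these programs.

\emph{Step 2: drifting runs.} Put $\eta_k=\theta\delta_k$, with $\theta>0$ so
small that
\[
(nH+1)\sum_{j\ge k}\eta_j\le\delta_k\quad\text{for all }k.
\]
We also require that all pairs whose entries are within $\sum_j\eta_j$ of those of
$(A_0,b_0)$, together with $y_0$, lie in the open set of $1^\circ$.

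A \emph{drifting run} starts from $(A_0,b_0,y_0)$ and answers evaluations exactly
for the current pair $(A,b)$. After step $k$ it may change each entry of the pair,
and each stored number, by at most $\eta_k$.

Every finite drifting run is a run with errors $(\delta_k)$ for its last pair.
This follows by induction on its length. By $3^\circ$, all points evaluated so far
have coordinates bounded by $H$. After a further change of the pair, the answers
given at step $k$ are therefore wrong by at most
$(nH+1)\sum_{j\ge k}\eta_j\le\delta_k$. In the same way, an infinite drifting run
is a run with errors $(\delta_k)$ for its limiting pair.

A \emph{position at time $k$} is a drifting run up to the end of step $k$, before
the changes are made. Call it \emph{cheap} if, for every choice of these changes
and with no later ones, the next $s$ steps cost less than $W$.

\emph{Step 3: there are $\eta>0$ and $k_0$ such that no position at a time
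$k\ge k_0$ with $\|A-A_0\|<\eta$ is cheap.} Suppose instead that there are cheap
positions at times $k\to\infty$ whose matrices tend to $A_0$.

For each of them the permitted changes fill a cube of radius $\eta_k$, and the
next block has at most $2^W$ branches. Whatever change is made, $3^\circ$ bounds
the inputs and all intermediate results by a constant, and $2^\circ$ gives
\begin{equation}\label{small}
\|r(v,\alpha)\|\le Cq^{\rho^{k+s}}\le C\delta_k^N\le C'\eta_k^N
\end{equation}
for the parameters $\alpha$ that the process chooses.

For one branch, let $\mathcal K$ be the set of $(v,\alpha)$ at which the program is
defined and these bounds on inputs and results hold. It is compact, because
bounded reciprocals keep the divisors away from zero. Hence $r$ is Lipschitz near
$\mathcal K$.

Let $V_k$ be the set of $v$, in the projection of the cube to $\R^d$, for which
some $(v,\alpha)\in\mathcal K$ satisfies $\|r\|\le C'\eta_k^N$. It is
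semialgebraic. By \eqref{small}, the preimages of the sets $V_k$ of the different
branches cover the cube. So one branch has
$\operatorname{vol}V_k\ge2^{-W}\eta_k^d$. Passing to a subsequence, we may assume
that its program is always the same, and that the sets $V_k$ shrink to a point
$v_*$ whose matrix component is $A_0$.

For $v\in V_k$, allow $\alpha$ to move by at most $\eta_k^N$ from any suitable
value. This gives a set $V_k'$ of volume at least $2^{-W}\eta_k^{d+N\ell}$, on
which $\|r\|\le C''\eta_k^N$. Consequently, for some $c>0$,
\[
\int_{V_k'}\|r\|^{-\ell-1/2}\ \ge\ c\,\eta_k^{\,d-N/2}\ \longrightarrow\ \infty .
\]
The sets $V_k'$ eventually lie in any neighborhood of the compact set
$\mathcal K\cap\{v=v_*\}$. Near some point of this set the integrand is therefore
not integrable. Thus $A_0$ is flat for the program, contradicting Step 1.

\emph{Step 4.} Increase $k_0$ so that the total possible drift of the matrix from
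time $k_0$ on is less than $\eta$. Make no changes before that time. By Step 3, at
each of the times $k_0,k_0+s,k_0+2s,\ldots$ we can choose a change that makes the
next block cost at least $W$. By Step 2, the result is a run with errors
$(\delta_k)$ for one affine system of the class. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T3}}

The affine members of the class form a nonempty open set, and neither process uses
parameters. This gives $1^\circ$ and $4^\circ$. Put $\eps_k=q^{2^k}$, so that
$\delta_k=\eps_k^2$, and $J_*=P'(x^*)$. Below, $C$ and $C'$ depend only on $n$ and
$K$.

For \eqref{ulm}, let $e_k$ be the distance from $(x_k,U_k)$ to $(x^*,J_*^{-1})$.
Taylor's formula gives $\|x_k-x^*\|\le C(e_{k-1}^2+\delta_k)$. Together with the
identity
\[
2U-UJ_*U-J_*^{-1}=-(U-J_*^{-1})J_*(U-J_*^{-1}),
\]
this yields $e_k\le C'(e_{k-1}^2+\delta_k)$. By induction $e_k\le\eps_k/L$, if
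$L=2C'$, $q$ is small and $e\le q/L$. Each step is a fixed division-free program
on bounded inputs, so $3^\circ$ holds. Its cost is $O(n^\tau)$.

For \eqref{lazy}, let $e_k=\|x_k-x^*\|$. We again prove $e_k\le\eps_k/L$ by
induction, now with $L$ large and then $q$ small. Consider a block that starts
after step $k_0$. Once $U$ has been replaced, it is the inverse of the computed
$P'(x_{k_0})$. Throughout the block and at the start of the next one, therefore,
\[
\|I-UJ\|\le C\Bigl(\eps_{k_0}/L+\sum_{i>k_0}\delta_i\Bigr)\le2C\eps_{k_0}/L .
\]
The correction in \eqref{lazy} equals
$\bigl(I-(I-UJ)^{2^{j-1}}\bigr)J^{-1}P(x_{k-1})$. For $k=k_0+j$ and $L\ge2C$, the
power of $I-UJ$ in it has norm at most $2C\eps_{k-1}/L$. Comparison with the
Newton step gives
\[
e_k\le C'\bigl(e_{k-1}^2+e_{k-1}\eps_{k-1}/L+\delta_k\bigr)
\le C'\bigl(2\eps_k/L^2+\eps_k^2\bigr)\le\eps_k/L .
\]

The matrices $UJ$ to be inverted are close to $I$, including the first one when
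$e$ is small. Recursive block inversion \cite{Strassen} handles them in
$O(n^\tau)$ operations with all divisors close to $1$. This proves $3^\circ$. A
block costs $O(n^\tau+2^hn^2)=O(n^\tau)$, so the mean cost is
$O(n^\tau/\log n)$. \qed

\end{document}
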